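# Adaptive Splitting with an Unknown Importance Function: Minimax Cost Bounds for Every Family of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive multilevel splitting places its levels by itself, but it must still be given an importance function. We study how much has to be known about that function. A Markov chain with a known, finitely supported initial law is simulated for $T$ steps through a black box, and we want to estimate a probability $\alpha\ge 2^{-L}$. We assume that the committor at most doubles in one step. We also assume that, at each time, it is bounded by an unknown mixture of functions from a given family, with mean at most $K\alpha$. The family, $K$ and $L$ determine a number $M$. An unbiased splitting algorithm, which never selects an importance function, achieves relative error $\varepsilon$ with probability $3/4$ in $O(MT^2/\varepsilon^2)$ expected simulated steps. Conversely, for every family, every $K\ge4$ and $4\le L\le T$, any method with relative error $1/4$ needs $\Omega(MT\max(1,L/\log^2M))$ steps in the worst case. When $T$ is of order $L$, the minimax cost at this accuracy is thus known within a factor $O(\log^2M)$. For families of sets and $T=L$, only three costs occur: $T^2$, $T^3$ up to logarithms, and the cost of crude Monte Carlo.

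**Keywords:** Committor; Importance function; Minimax cost; Multilevel splitting; Rare events.

**Mathematics Subject Classification:** 65C05; 65C35; 60J22; 68Q17.

## 1. INTRODUCTION

Let $(X_t)_{0\le t\le T}$ be a Markov chain on a measurable space $S$. The chain may be killed, that is, sent to a cemetery point $\dagger$. Its initial law $\mu_0$ is known and has finite support, like a point mass or a weighted ensemble. Its kernels $P_0,\dots,P_{T-1}$ are unknown, but a *call* to a simulator at $(t,x)$ returns an independent draw from $P_t(x,\cdot)$. We want to estimate
$$\alpha=\mathbb P(X_T\ne\dagger)\approx0 .$$
Any event determined by the path up to time $T$ can be put in this form, by enlarging the state and killing unsuccessful paths at the last step.

Crude Monte Carlo needs about $1/\alpha$ trajectories. Splitting [13] does better by copying the promising ones, as judged by an importance function. The ideal importance function is the *committor*
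$$h_t(x)=\mathbb P(X_T\neq\dagger\mid X_t=x),$$
which is at least as hard to compute as $\alpha$. Cérou and Guyader [5] showed that in dimension one the splitting levels need not be known, since empirical quantiles can replace them. They identified the choice of the importance function [8] as the main difficulty in higher dimension.

In practice one has only some idea of the shape of $h_t$. It may increase with certain coordinates, lie near the span of a few basis functions, or resemble a small neural network. Which kinds of knowledge make a rare event cheap to simulate?

We describe this knowledge by an arbitrary family $\mathcal G$ of nonnegative functions. We assume that $h_t$ is bounded by some mixture of these functions with mean at most $K\alpha$. The mixture is unknown and may change with $t$. We also assume that $h_t(X_t)$ at most doubles in one step, and that $\alpha\ge2^{-L}$. For $K\ge4$ and $4\le L\le T$, we prove that the minimax number $\mathsf C$ of calls needed for relative error $1/4$ satisfies
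$$c\,MT\max\Big(1,\frac{L}{\log^2M}\Big)\le \mathsf C\le 768\,MT^2 .$$
Here $c>0$ is universal, and $M$ is given by an explicit formula in $\mathcal G$, $K$ and $L$. Under these assumptions, a cost polynomial in $T$ is therefore possible if and only if $M$ is polynomial in $T$. The upper bound comes from a single splitting algorithm, and the lower bound applies to all methods.

The algorithm is given in Section 2 and analyzed in Section 3. The lower bound is proved in Section 4. In Section 5 we classify all families of sets and treat several examples. Earlier work is discussed in Section 6. Throughout, $\log$ is the logarithm in base 2 and $\nu(f)=\int f\,d\nu$.

## 2. THE ALGORITHM

Let $\xi:S\to E$ be a known measurable map. It may be the identity, or a list of collective variables. Let $\mathcal G$ be a family of measurable functions from $E$ to $[0,\infty)$ that contains the constant 1. We write $g(x)$ for $g(\xi(x))$, and all functions, including constants, are set to 0 at $\dagger$.

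The class $\mathcal G^*$ of *mixtures* is the smallest class containing $\mathcal G$ that is closed under sums, positive multiples and finite pointwise limits of sequences.

Let $\nu$ be a nonzero finite measure with finite support. Following [15], the *sensitivity* of an atom $y$ of $\nu$ is
$$\sigma_\nu(y)=\sup\Big\{\frac{g(y)}{\nu(g)}:\ g\in\mathcal G,\ \nu(g)>0\Big\}.$$
It lies between $1/\nu(1)$ and $1/\nu(\{y\})$. We assume that it is a measurable function of the atoms and their weights, as is the case for countable $\mathcal G$ and in the concrete examples below. The inequality
$$g(y)\le\sigma_\nu(y)\,\nu(g)\tag{1}$$
holds for $g\in\mathcal G$ and is preserved by the three operations above. It therefore holds for all $g\in\mathcal G^*$.

The algorithm has parameters $n\ge1$, $K\ge1$ and an integer $L\ge1$. It starts from the weighted population $\mu_0$. For $t=0,\dots,T-1$, it transforms $\mu_t=\sum_iw_i\delta_{x_i}$ into $\mu_{t+1}$ as follows.

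- *Step* 1: for each particle, compute
$$\varphi_i=K\sigma_{\mu_t}(x_i)\wedge2^L .$$
- *Step* 2: replace particle $i$ by $N_i=\lfloor nw_i\varphi_i+U_i\rfloor$ copies, where the $U_i$ are independent and uniform on $[0,1)$. Give each copy the weight $1/(n\varphi_i)$.
- *Step* 3: move each copy by one call to the simulator, and remove those that are killed. The remaining weighted particles form $\mu_{t+1}$.

The estimator is the final total weight,
$$\hat\alpha_n=\mu_T(1).$$
It is 0 if the population dies out.

Suppose for instance that $E=\mathbb R$ and that $\mathcal G$ consists of 1 and the indicators of upper half-lines. Then $\sigma_\nu(y)=1/\nu([y,\infty))$, so a particle is split according to its empirical quantile. This is the principle of [5], and sensitivity extends it to any family.

## 3. CONSISTENCY AND COST

For $r>0$, define the *width* of $\mathcal G$ by
$$W(r)=\sup_\nu\ \nu(\sigma_\nu\wedge r),$$
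where $\nu$ ranges over the finitely supported probability measures on $E$. The quantity that governs the problem is
$$M=K\,W(2^L/K)=\sup_\nu\ \nu(K\sigma_\nu\wedge2^L).\tag{2}$$
It does not depend on the chain, and $K\wedge 2^L\le M\le2^L$. Our assumptions on the chain are the following.

**Hypothesis ($\mathscr H$).** We have $\alpha\ge2^{-L}$ and, for every $0\le t<T$:

(i) $h_{t+1}(X_{t+1})\le2h_t(X_t)$ almost surely;

(ii) there is $g_t\in\mathcal G^*$ such that $h_t(X_t)\le g_t(X_t)$ almost surely and $\mathbb E[g_t(X_t)]\le K\alpha$.

Condition (i) says that rarity builds up gradually. It holds, for example, when each step is driven by one fair coin. Since $\mathbb E[h_t(X_t)]=\alpha$, condition (ii) holds with $K=1$ when the committor is itself a mixture. In general it asks only for an upper bound that is sharp on average within a factor $K$. The algorithm is not told the functions $g_t$.

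**Theorem 1.** *For every chain, $\mathbb E[\hat\alpha_n]=\alpha$ and the expected number of calls is at most $2nMT$. Under ($\mathscr H$), for $0<\varepsilon\le1$,*
$$\mathbb P(|\hat\alpha_n-\alpha|>\varepsilon\alpha)\le\frac{6T}{n\varepsilon^2}.$$

The proof rests on two lemmas. Let $\mathcal F_t$ be the history of the algorithm up to the construction of $\mu_t$, and put $Z_t=\mu_t(h_t)$. We have $N_i\le nK+1$ and $1/\varphi_i\le\max(\mu_t(1),1)$. By induction, the number of particles and their total weight are bounded random variables, and so is $Z_t$.

**Lemma 1.** *For every measurable $f\ge0$, $\mathbb E[\mu_t(f)]=\mathbb E[f(X_t)]$. Moreover $(Z_t)$ is a martingale with $Z_0=\alpha$ and $Z_T=\hat\alpha_n$.*

*Proof.* Given $\mathcal F_t$, the mean of $N_i$ is $nw_i\varphi_i$. The copies of particle $i$ thus have mean total weight $w_i$, and
$$\mathbb E[\mu_{t+1}(f)\mid\mathcal F_t]=\mu_t(P_tf).$$
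The first claim follows by induction. The second follows from $P_th_{t+1}=h_t$ and $h_T=1$. □

**Lemma 2.** *Under ($\mathscr H$), almost surely,*
$$\operatorname{Var}(Z_{t+1}\mid\mathcal F_t)\le\frac{Z_tB_t}{n},\qquad\text{where } B_t=\frac{2\mu_t(g_t)}{K}+2^{-L}.$$

*Proof.* By (i), (ii) and $h_{t+1}\le1$, we have
$$P_t(h_{t+1}^2)\le h_t\min(2g_t,1)\tag{3}$$
outside a null set for the law of $X_t$. By Lemma 1, almost surely no particle of $\mu_t$ lies in that set.

Work conditionally on $\mathcal F_t$. The contributions of the particles of $\mu_t$ to $Z_{t+1}$ are independent. Since $\operatorname{Var}N_i\le\mathbb EN_i$, the contribution of particle $i$ has variance
$$\frac{\mathbb E[N_i]\big(P_t(h_{t+1}^2)-h_t^2\big)(x_i)+\operatorname{Var}(N_i)\,h_t^2(x_i)}{n^2\varphi_i^2}\le\frac{w_i\,P_t(h_{t+1}^2)(x_i)}{n\varphi_i}.$$
If $\varphi_i=K\sigma_{\mu_t}(x_i)$, then (1) gives $2g_t(x_i)/\varphi_i\le2\mu_t(g_t)/K$. Otherwise $1/\varphi_i=2^{-L}$. In both cases, (3) bounds the variance by $w_ih_t(x_i)B_t/n$. Summing over $i$ proves the lemma. □

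*Proof of the Theorem.* Unbiasedness is part of Lemma 1. For the cost, write $\mu_t=b\nu$ with $\nu$ a probability measure, so that $\sigma_{\mu_t}=\sigma_\nu/b$. Given $\mathcal F_t$, the mean number of calls at step $t$ is
$$n\sum_iw_i\varphi_i=n\,\nu(K\sigma_\nu\wedge b2^L)\le nM\max(1,b).$$
Lemma 1 gives $\mathbb E[b]\le1$, so each step costs at most $2nM$ on average.

Now let $\tau$ be the first $t$ at which $|Z_t-\alpha|>\varepsilon\alpha$, with $\tau=T$ if there is none. For $t<\tau$ we have $Z_t\le2\alpha$. Lemma 1 and ($\mathscr H$) give $\mathbb E[B_t]\le3\alpha$. By Lemma 2,
$$\mathbb E[(Z_\tau-\alpha)^2]\le\frac1n\sum_{t=0}^{T-1}\mathbb E\big[\mathbb 1_{\{t<\tau\}}Z_tB_t\big]\le\frac{6T\alpha^2}{n}.$$
The event $|\hat\alpha_n-\alpha|>\varepsilon\alpha$ implies $|Z_\tau-\alpha|>\varepsilon\alpha$, so Chebyshev's inequality completes the proof. □

**Remark 1.** Condition (i) was used only in (3). If it is replaced by the moment condition $P_t(h_{t+1}^2)\le\kappa h_t^2$, the same proof applies with $2(\kappa+1)$ in place of 6.

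**Remark 2.** The algorithm also samples the law $Q$ of the path conditioned on the rare event. Choose a final particle with probability proportional to its weight and return its ancestral path, or report failure if there is none. Call the resulting law $\hat Q$. Lemma 1 applied to paths gives, for every measurable set $B$ of paths,
$$Q(B)-\hat Q(B)\le\mathbb E(\hat\alpha_n/\alpha-1)_+=\mathbb E(1-\hat\alpha_n/\alpha)_+ .$$
Under ($\mathscr H$), integrating Theorem 1 over $\varepsilon$ bounds the right-hand side by $5\sqrt{T/n}$.

## 4. OPTIMALITY

We now ask whether any other procedure can do much better. A *method* knows $S$, $\xi$, $\mu_0$, $\mathcal G$, $K$, $L$ and $T$. It calls the simulator at pairs $(t,x)$ chosen adaptively and possibly at random, including states it has never visited. After almost surely finitely many calls, it returns an estimate $\hat\alpha$.

A method is *reliable* if
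$$\mathbb P(|\hat\alpha-\alpha|\le\alpha/4)\ge3/4$$
for all kernels such that ($\mathscr H$) holds. Its *cost* is the supremum, over these kernels, of the expected number of calls. The minimax cost is
$$\mathsf C=\sup_{(S,\xi,\mu_0)}\ \inf_{\text{reliable methods}}\ \text{cost}.$$

**Theorem 2.** *There is a universal constant $c>0$ such that, for every family $\mathcal G$, every $K\ge4$ and all integers $4\le L\le T$,*
$$c\,MT\max\Big(1,\frac L{\log^2M}\Big)\le\mathsf C\le768\,MT^2.\tag{4}$$
*If each call reveals the whole law $P_t(x,\cdot)$, the minimax cost is still at least $(cM-1)T$. If, in addition, $\mu_0$ is required to be a point mass, it is at least $cM/L-1$.*

The last two bounds also cover importance sampling, and any other procedure that inspects the dynamics one pair $(t,x)$ at a time.

We use three lemmas. The first extracts from $\mathcal G$ a number of *channels* proportional to $M$. Each channel is a weighted point that some mixture singles out from the others.

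**Lemma 3.** *There exist an integer $m$ with $M/576\le m\le M$, points $y_1,\dots,y_m\in E$, functions $f_1,\dots,f_m\in\mathcal G^*$ and weights $\rho_i\in\{1,2^{-1},\dots,2^{1-L}\}$ with $\sum_i\rho_i\le1$, such that $A_{ij}=\rho_jf_i(y_j)$ satisfies*
$$A_{ii}=1,\qquad\sum_{j\ne i}(A_{ij}+A_{ji})\le K/4\qquad\text{for all } i.\tag{5}$$
*The points need not be distinct.*

*Proof.* If $M<144$, take $m=1$, $\rho_1=1$, $f_1=1$ and any point $y_1$.

Otherwise, use (2) to choose $\nu$ such that $\varphi=K\sigma_\nu\wedge2^L$ satisfies $\nu(\varphi)\ge M/2$. For each atom $y$, let $\rho(y)$ be the power of 2 in $[2/\varphi(y),4/\varphi(y))$. Since $4\le\varphi\le2^L$, it is one of the allowed weights.

Choose $g\in\mathcal G$ with $g(y)/\nu(g)\ge\sigma_\nu(y)/2$, and let $f_y$ be the multiple of $g$ such that $\rho(y)f_y(y)=1$. Then
$$\nu(f_y)\le\frac2{\rho(y)\sigma_\nu(y)}\le\frac{\varphi(y)}{\sigma_\nu(y)}\le K .$$

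Draw $N=\lfloor M/144\rfloor$ independent points $y_i$ from the law $\varphi\nu/\nu(\varphi)$, and put $\rho_i=\rho(y_i)$ and $f_i=f_{y_i}$. For every fixed $f\ge0$,
$$\mathbb E[\rho_jf(y_j)]\le8\nu(f)/M .$$
Hence $\mathbb E[\rho_j]\le8/M$ and, by independence, $\mathbb E[A_{ij}]\le8K/M$ for $i\ne j$.

Call $i$ bad if $\rho_i>1/N$ or if the sum in (5) exceeds $K/4$. By Markov's inequality, this has probability at most $8N/M+64N/M\le1/2$. In some outcome, therefore, at least $N/2\ge M/576$ indices are not bad. We keep these indices. □

Property (5) is preserved if we delete channels. It is also preserved if we multiply all the $\rho_i$ by a constant and divide all the $f_i$ by it. After any deletion we may thus *normalize* $\rho$ into a probability, which does not decrease any weight.

In the chains below, the states are the indices of the channels and $\xi(i)=y_i$. Suppose that $\mathbb P(X_t=i)\le\rho_i$ for all $i$, and let $f\ge0$ be any function of the index. By (5), the mixture $g=\sum_i\rho_if(i)f_i$ satisfies
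$$g(y_i)\ge f(i),\qquad \mathbb E[g(X_t)]\le(1+K/4)\,\rho(f)\le K\rho(f).\tag{6}$$
So ($\mathscr H$) does not tell a method which channels lead to the rare event, and the method must examine them all.

**Lemma 4.** *Even if calls reveal whole laws, the minimax cost is at least $(m-1)T/16$. If $\mu_0$ is required to be a point mass, it is at least $m/(4L)-1/2$.*

*Proof.* Normalize $\rho$, number the channels so that $\rho_1$ is the smallest weight, and take $\mu_0=\rho$.

For $\theta=(\theta_2,\dots,\theta_m)\in\{0,\dots,T-1\}^{m-1}$, define chain $\theta$ as follows. A particle in state $i\ge2$ stays there until it is killed by the transition $P_{\theta_i}$. A particle in state 1 stays there forever. For $k\ge2$, chain $(\theta,k)$ is the same, except that state $k$ is never killed.

Along trajectories, the committor is the indicator of $B=\{1\}$ for chain $\theta$, and of $B=\{1,k\}$ for chain $(\theta,k)$. Thus $\alpha=\rho(B)\ge2^{-L}$, condition (i) holds, and (ii) follows from (6).

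The two values of $\alpha$ differ by a factor of at least 2, so no estimate is within relative error $1/4$ of both. Run a reliable method on the two chains with the same internal randomness. The outputs differ with probability at least $1/2$, while the runs agree until the first call at $(\theta_k,k)$. This call is therefore made with probability at least $1/2$.

Now draw $\theta$ uniformly. The run on chain $(\theta,k)$ does not depend on $\theta_k$. Its first $\lfloor T/4\rfloor$ calls at state $k$ thus include $(\theta_k,k)$ with probability at most $1/4$. It follows that, with probability at least $1/4$, the run on chain $\theta$ makes at least $T/4$ calls at state $k$. Summing over $k$, its expected number of calls, averaged over $\theta$, is at least $(m-1)T/16$.

For a point mass, return to the weights of Lemma 3. They take at most $L$ values, so we may keep $2^q\ge m/(2L)$ channels of equal weight. Since $2^q2^{1-L}\le1$, we have $q\le L-1<T$. Normalize, and identify these channels with the binary words of length $q$.

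Start from a fixed word. For $t<q$, let $P_t$ keep the first $t$ digits and redraw the others uniformly. From time $q$ on, use the chains above with all $\theta_i=q$.

For $t\le q$, the committor $h_t(x)$ is the proportion of elements of $B$ among the words that share their first $t$ digits with $x$. It at most doubles in one step, and it is constant at time 0. For $t\ge1$, the law of $X_t$ on $S$ is at most $\rho$, and (6) gives (ii). Hence ($\mathscr H$) holds. As before, each pair $(q,k)$ with $k\ge2$ must be called with probability at least $1/2$, and the cost is at least $(2^q-1)/2$. □

The last lemma makes each channel expensive to examine, by spreading its advantage over many steps.

**Lemma 5.** *If $4\log(1+m)\le L$, then*
$$\mathsf C\ge\frac{mTL}{64\log^2(1+m)}.$$

*Proof.* Put $D=\lfloor L/2\rfloor$, $L'=L-D$ and $T'=T-D$. Keep $m'\ge m/2$ channels whose weights are within a factor $2^D$ of one another, normalize, and take $\mu_0=\rho$. The smallest weight $\rho_*$ satisfies $m'\rho_*\ge2^{-D}$.

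We define chains numbered $k=0,1,\dots,m'$. In each of them, a particle stays in its initial state $i$ until it is killed. Its probability of surviving the transition $P_t$ is:

- for $t<T'$, $p_0=2^{-L'/T'}$ if $i\ne k$, and $p_1=p_0(1+m')^{1/T'}$ if $i=k$;
- for $t\ge T'$, $1/2$ if $\rho_i\ge2^{T-t}\rho_*$, and 1 otherwise.

Our assumptions give $1/2\le p_0<p_1\le2^{-L'/(2T')}$. All survival probabilities are at least $1/2$, which proves (i).

The ratios $\rho_i/\rho_*$ are powers of 2. Induction on $t$ therefore gives
$$\mathbb P(X_t=i)=b\,\lambda_i\,(\rho_i\wedge u),$$
where
$$b=p_0^{\,t\wedge T'},\qquad u=2^{D\wedge(T-t)}\rho_*,\qquad \lambda_i=\begin{cases}(1+m')^{(t\wedge T')/T'}&\text{if } i=k,\\ 1&\text{otherwise.}\end{cases}$$
Put $\alpha_0=2^{-L'}m'\rho_*\ge2^{-L}$ and $v_i=\mathbb P(X_T=i)$. Then $v_i=\alpha_0/m'$ for $i\ne k$, and $v_k=(1+m')\alpha_0/m'$ if $k\ge1$. Thus $\alpha=\alpha_0$ for chain 0, and $\alpha=2\alpha_0$ for all the others.

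To check (ii), fix $t<T$, note that $h_t(i)=v_i/\mathbb P(X_t=i)$, and consider the mixture
$$g_t=\frac{\alpha_0}{m'bu}+\sum_i\frac{v_i}{b\lambda_i}f_i .$$
If $\rho_i\le u$, the $i$th term of the sum equals $h_t(i)$ at $y_i$. If $\rho_i>u$, then $t>T'$, so $v_i/\lambda_i=\alpha_0/m'$ and the constant term equals $h_t(i)$. Hence $g_t\ge h_t$. Moreover,
$$\mathbb E[g_t(X_t)]\le\frac{\alpha_0}{m'}\sum_j\lambda_j+\sum_{i,j}v_iA_{ij}\frac{\lambda_j}{\lambda_i}.$$
The first term is at most $\alpha$. In the double sum, $\lambda_j/\lambda_i\le1$ unless $j=k\ne i$, so by (5) all other pairs contribute at most $(1+K/4)\alpha$. The pairs with $j=k\ne i$ occur only when $k\ge1$, and contribute at most
$$\frac{\alpha_0}{m'}(1+m')\sum_{i\ne k}A_{ik}\le\frac K4\,\alpha .$$
The total is at most $(2+K/2)\alpha\le K\alpha$. All our chains thus satisfy ($\mathscr H$).

We now use a standard information inequality [14, Lemma 1]. Consider two models with finitely many possible calls, whose answers have mutually absolutely continuous laws $\pi_e$ and $\pi'_e$. Let $N_e$ be the number of calls $e$ made by an almost surely terminating method. For every event $F$ determined by the run,
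$$\sum_e\mathbb E[N_e]\,\mathrm{KL}(\pi_e,\pi'_e)\ge \mathrm{kl}\big(\mathbb P(F),\mathbb P'(F)\big).$$
Here $\mathrm{KL}$ is relative entropy, and $\mathrm{kl}$ is its value for two Bernoulli laws.

Apply this to chains 0 and $k\geq1$, with $F=\{\hat\alpha\le5\alpha_0/4\}$. For a reliable method, the right-hand side is at least $\mathrm{kl}(3/4,1/4)=\frac12\ln3>\frac12$. The two chains differ only in the calls $(t,k)$ with $t<T'$. We have
$$p_1-p_0\le \frac{p_1\log(1+m)}{T'},\qquad 1-p_1\ge\frac{L'}{4T'},$$
the second bound because $1-2^{-x}\ge x/2$ on $[0,1]$. Consequently,
$$\mathrm{kl}(p_0,p_1)\le\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{4\log^2(1+m)}{T'L'}\le\frac{16\log^2(1+m)}{TL}.$$
On chain 0, the method therefore makes on average at least $TL/(32\log^2(1+m))$ calls at state $k$. Summing over the $m'\ge m/2$ states proves the lemma. □

*Proof of the Theorem.* The upper bound is Theorem 1 with $\varepsilon=1/4$ and $n=384T$. The two final assertions follow from Lemmas 3 and 4.

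For the lower bound in (4), recall that $M\ge4$ and $M/576\le m\le M$, so that $\log(1+m)\le2\log M$. If $m=1$, then $M\le576$ and Lemma 5 gives $\mathsf C\ge TL/64$, which suffices.

If $m\ge2$, Lemma 4 gives $\mathsf C\ge mT/32$, which is the term of order $MT$. When $4\log(1+m)\le L$, Lemma 5 gives the term of order $MTL/\log^2M$. Otherwise $L<8\log M$, so $L/\log^2M\le4$ and the first term suffices. □

## 5. EXAMPLES

Theorem 2 reduces a question about simulation methods to the computation of a width. We first treat families of sets. They are natural here, because adaptive multilevel splitting uses only the level sets of its importance function.

Let $\mathcal C$ be a family of measurable subsets of $E$ with $E\in\mathcal C$, and let $\mathcal G$ consist of their indicators. A bounded function $h\ge0$ whose nonempty level sets $\{h>z\}$ belong to $\mathcal C$ is a mixture, since it is the limit of $\delta\sum_{j\ge1}\mathbb 1_{\{h>j\delta\}}$ as $\delta\to0$.

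Consider finite sequences of sets $C_k\in\mathcal C$ and points $y_k\in C_k$. We use two numbers, both known in other contexts [2, 11].

- The *chain length* $\ell$ is the supremum of the lengths of such sequences with $y_k\notin C_j$ for all $j<k$.
- The *star number* $s\le\ell$ is defined in the same way, with $y_k\notin C_j$ for all $j\ne k$.

**Theorem 3.** *Fix $\mathcal C$ and $K\ge4$, and let $T=L\to\infty$. Exactly one of the following holds, with constants depending only on $\mathcal C$ and $K$:*

1. *$\ell<\infty$, and $\mathsf C=\Theta(T^2)$;*
2. *$\ell=\infty$ and $s<\infty$, and $\mathsf C$ is both $O(T^3)$ and $\Omega(T^3/\log^2T)$;*
3. *$s=\infty$, and $\mathsf C=\Theta(T2^T)$, which is the cost of crude Monte Carlo.*

We need one lemma.

**Lemma 6.** *For $r\ge1$, we have $W(r)\le\min(\ell,\,1+s\ln r)$. If $\ell=\infty$, then $W(r)\ge\frac12\log r$. If $s=\infty$, then $W(r)=r$.*

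*Proof.* Fix a finitely supported probability $\nu$. Choose successively a set $C_k\in\mathcal C$ of least mass among those that contain an atom not yet covered. The newly covered atoms have sensitivity $1/\nu(C_k)$, so together they contribute at most 1 to $\nu(\sigma_\nu)$. There are at most $\ell$ steps, and thus $W(r)\le\ell$.

Next, the atoms with $\sigma_\nu>z$ are covered by sets of mass less than $1/z$. In a minimal subcover, each set contains an atom that belongs to no other, so there are at most $s$ sets. Hence $\nu(\sigma_\nu>z)\le s/z$, and integrating over $z$ gives $W(r)\le1+s\ln r$.

If $\ell=\infty$, take a sequence of length $N=1+\lfloor\log r\rfloor$ and put $\nu(\{y_k\})=2^{k-1}/(2^N-1)$. Then $\nu(C_k)\le2\nu(\{y_k\})$ and $1/(2\nu(\{y_k\}))\le r$. Each of the $N$ atoms contributes at least $1/2$ to $\nu(\sigma_\nu\wedge r)$.

If $s=\infty$, take $\nu$ uniform on the points of a sequence of length $N\ge r$ as in the definition of $s$. Every atom then has sensitivity $N$. □

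*Proof of the Theorem.* By Lemma 6, $M$ is bounded in the first case, of order $T$ in the second, and equal to $2^T$ for large $T$ in the third. Theorem 2 gives every bound except the last upper bound. That one follows from Chebyshev's inequality for $64\cdot2^T$ independent trajectories. □

**Examples.**

- **One monotone coordinate.** Upper half-lines have $s=1$ and $\ell=\infty$. Condition (ii) holds with $K=1$ for any stochastically monotone real chain, when the rare event is that the final value exceeds a threshold.

- **Two monotone coordinates.** Upper quadrants in $\mathbb R^2$ have $s=\infty$, as one sees by placing points on a line of negative slope. Knowing only that the committor increases with two given coordinates brings no gain in order over crude Monte Carlo in the worst case. By contrast, a *sum* of increasing functions of $d$ given coordinates corresponds to $s\le d$.

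- **An unknown direction.** Half-planes have $s=\infty$, as one sees with points on a circle, although their Vapnik–Chervonenkis dimension is 3. In the point-mass construction of Lemma 4, take $q=L-1$ and place the words around the circle in lexicographic order. Words with a common prefix form an arc. Along trajectories, each committor is then *exactly* a positive combination of at most two indicators of half-planes. Even so, $(2^{L-1}-1)/2$ calls are necessary.

- **A linear basis.** Let $V$ be a $d$-dimensional space of measurable functions containing 1, and let $\mathcal G=\{|f|:f\in V\}$. Norm the restrictions of these functions to the support of $\nu$ by $\nu(|f|)$. Auerbach's lemma gives a basis $(e_k)$ of unit vectors in which every coordinate of $f$ is at most $\nu(|f|)$ in absolute value. Hence $\sigma_\nu\le\sum_k|e_k|$ and $W\le d$, as in [15]. Under ($\mathscr H$), the cost is $O(KdT^2/\varepsilon^2)$, whatever the dimension of $S$ and however small $\alpha$ is. The coefficients of the committor are never estimated.

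## 6. COMPARISON WITH EXISTING ALGORITHMS

### 6.1. A Given Importance Function

Adaptive multilevel splitting is known to be unbiased for a general importance function [3]. Its last-particle version is asymptotically normal under regularity assumptions, with a variance that lies between the value for the committor and twice that of crude Monte Carlo [4]. Large deviation conditions under which a given importance function is efficient were studied in [6, 7, 9].

The closest nonasymptotic analysis we know is that of Golowich et al. [10], in the setting of language models. They use a condition of type (i) and one given approximation of the committor, and they prove a lower bound for myopic particle methods.

Here the function is unknown, and the lower bound concerns all methods. To our knowledge, two-sided bounds on the cost for an arbitrary family of candidates are new.

### 6.2. A Learned Importance Function

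Another approach fits the committor to trajectories produced by splitting [16, 18]. The difficulty of certifying black-box estimates without structural assumptions is discussed in [1].

The half-plane example shows that an exact model with few parameters is not enough, on its own, to make a learning scheme efficient. Any such guarantee must use further information on the dynamics. This worst-case statement is compatible with success on particular systems.

### 6.3. Sensitivity Sampling

Sampling in proportion to sensitivity is due to Langberg and Schulman [15], who used it to approximate integrals against a given measure. The total sensitivity is also Shtarkov's normalizing sum [19] for the laws $g\nu/\nu(g)$. The bound $\nu(\sigma_\nu>z)\le s/z$ is the argument by which the star number controls disagreement in active learning [11]. The star number and the chain length also govern the sparsification of set systems [2], where the former is called non-redundancy.

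Two sequential algorithms are close to special cases of ours. When $\mathcal G$ comes from a partition, our algorithm is a form of weighted ensemble sampling [12]. The algorithm of Meel and de Colnet [17] for counting the words accepted by an automaton also propagates samples, at rates inverse to estimated masses.

What we add is that sensitivity, recomputed from the current population, controls the error of a whole run under the average condition (ii). We also show that it measures the cost of every competing method, for every family.

### 6.4. Limitations

We count calls to the simulator only. Computing sensitivities reduces to sorting for monotone coordinates, but it may be expensive for other families. The lower bounds concern a fixed accuracy, and we do not claim that the product $M/\varepsilon^2$ is necessary. When $T$ is much larger than $L$, the gap in (4) can grow by a further factor $T/L$. For a deterministic initial state, we have proved only the weaker lower bound $cM/L-1$.

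## 7. CONCLUSION

Replacing empirical quantiles by empirical sensitivities gives a splitting algorithm that takes a whole family of candidate importance functions as input. Under ($\mathscr H$), with $K\ge4$, fixed accuracy and $4\le L\le T=O(L)$, its cost is within a factor $O(\log^2M)$ of the minimax cost, for every family. In this model, the width of the family determines whether prior knowledge makes a rare event cheap to simulate.

## REFERENCES

1. Arief, M., Bai, Y., Ding, W., He, S., Huang, Z., Lam, H., and Zhao, D. 2021. Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.
2. Brakensiek, J., and Guruswami, V. 2025. Redundancy is all you need. In: *Proceedings of the 57th ACM Symposium on Theory of Computing*.
3. Bréhier, C.-E., Gazeau, M., Goudenège, L., Lelièvre, T., and Rousset, M. 2016. Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.* 26(6):3559–3601.
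4. Cérou, F., Delyon, B., Guyader, A., and Rousset, M. 2019. On the asymptotic normality of adaptive multilevel splitting. *SIAM/ASA J. Uncertain. Quantif.* 7(1):1–30.
5. Cérou, F., and Guyader, A. 2007. Adaptive multilevel splitting for rare event analysis. *Stoch. Anal. Appl.* 25(2):417–443.
6. Cérou, F., Martel, S., and Rousset, M. 2022. Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750.
7. Dean, T., and Dupuis, P. 2009. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Process. Appl.* 119(2):562–587.
8. Garvels, M.J.J., Kroese, D.P., and van Ommeren, J.-K.C.W. 2002. On the importance function in splitting simulation. *European Transactions on Telecommunications* 13(4):363–371.
9. Glasserman, P., Heidelberger, P., Shahabuddin, P., and Zajic, T. 1998. A large deviations perspective on the efficiency of multilevel splitting. *IEEE Trans. Automat. Control* 43(12):1666–1679.
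10. Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D.J., and Krishnamurthy, A. 2026. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
11. Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *J. Mach. Learn. Res.* 16:3487–3602.
12. Huber, G.A., and Kim, S. 1996. Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* 70(1):97–110.
13. Kahn, H., and Harris, T.E. 1951. Estimation of particle transmission by random sampling. *National Bureau of Standards Appl. Math. Series* 12:27–30.
14. Kaufmann, E., Cappé, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17(1):1–42.
15. Langberg, M., and Schulman, L.J. 2010. Universal ε-approximators for integrals. In: *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, 598–607.
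16. Lucente, D., Rolland, J., Herbert, C., and Bouchet, F. 2021. Coupling rare event algorithms with data-based learned committor functions using the analogue Markov chain. arXiv:2110.05050.
17. Meel, K.S., and de Colnet, A. 2025. Towards practical FPRAS for #NFA: exploiting the power of dependence. arXiv:2506.23561.
18. Pigeon, T., Stoltz, G., and Lelièvre, T. 2026. Approximating committor functions: objective functions and training data sampling. arXiv:2607.21425.
19. Shtarkov, Yu.M. 1987. Universal sequential coding of single messages. *Problems Inform. Transmission* 23(3):175–186.
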